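# The Exact Number of Continuous Control Modes for a Multi-Agent System to Pass through a Virtual Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of $M$ equal discs starts in a long straight corridor that holds $W$ agents abreast and has to cross a planar field of polygonal obstacles. The widest obstacle-free virtual tube through the field holds $w\ge1$ agents abreast. A control mode is a safe passing motion that depends continuously on the initial state, over an open set of initial states. We prove that the least number of modes serving all conflict-free initial states in the corridor is
$$1+\Big\lfloor \frac{qM}{qw+1}\Big\rfloor,\qquad q=\Big\lfloor\frac{W-1}{w}\Big\rfloor .$$
Thus one mode suffices if and only if $\min(M,W)\le w$, and routes parallel to the widest tube do not help. The lower bound holds for centralized control. Given an initial separation margin, a map, self-localization and a common clock, it is attained by distributed modes that use no IDs and no messages once the mode is chosen. Their passing time is linear in the initial extent of the swarm. The impossibility of a single controller extends to discontinuous feedback with Filippov solutions, provided that the swarm does not retreat from the finishing line. For balls passing from a half-space through a round or rectangular window that is $w$ agents across at its narrowest, the exact number is $\lceil M/w\rceil$.

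## I. Introduction

A swarm that crosses a cluttered environment must avoid collisions and must not get stuck. Virtual tubes divide this task into two parts: a planner selects an obstacle-free channel, and a simple feedback law moves all agents along it. The approach is attractive because one tube and one law are meant to serve any number of agents from any conflict-free initial state.

Gao, Bai and Quan [1] develop this approach for tubes made of quadrangles. They combine a potential field controller with a switching logic between adjacent quadrangles, and they state that all agents pass whenever the tube is wide enough for one. Related guarantees are stated for curved tubes [2] and for narrow tubes [3]. The choice of the tube and the treatment of obstacles inside it are left open in [1]. Behind these designs is a basic question. When can one continuous controller solve the passing problem, and if it cannot, how many alternatives must a switching logic provide?

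Topology is known to obstruct continuous stabilization of a point among obstacles [4], and hybrid control is a standard remedy [5]. These results do not decide the passing problem, because no final configuration is prescribed. In a straight corridor, for instance, a plain translation succeeds from every initial state.

The closest mathematical work concerns configuration spaces of hard discs. Baryshnikov, Bubenik and Kahle [6] and Alpert [7] identified a row of discs spanning the container as the first critical configuration. Alpert, Kahle and MacPherson [8] related discs in a strip of width $w$ to point configurations with at most $w$ points on each vertical line. Alpert and Manin [9] described the homology and cohomology of these spaces using *wheels* and vertical alignments, both of which we use. Wawrykow [10] proved that planning between arbitrary pairs of configurations of $M>w$ discs in a strip of constant width $w\ge 2$ takes $2M-2\lceil M/w\rceil+1$ continuous rules. Counting such rules, and bounding the count by cup products, goes back to Schwarz [11] and Farber [12]. The results on discs concern a fixed convex container. Here the width changes, obstacles may offer many routes, and only passage is required.

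The contributions of this paper are as follows.

- The least number of continuous modes is determined for every swarm size and every polygonal obstacle field downstream of a straight entrance corridor, provided one agent can cross it (*Theorems 1, 3*). The field enters the answer only through its widest obstacle-free tube. This gives an exact criterion for tube planning.
- With an initial separation margin, a map, self-localization and a common clock, this number is attained by distributed modes (*Theorem 3*). Neither the control laws nor the sensing radius depend on $M$.
- If a tube narrows from room for $k$ agents to a neck that holds fewer, then every measurable feedback of linear growth that does not retreat from the finishing line has a failing Filippov solution (*Theorem 2*). The guarantee in [1, Theorem 2] does not hold as stated, and no such feedback can restore it.
- The least number of modes is also determined for round windows and rectangular doorframes in three dimensions, with initial states in a half-space (*Theorem 4*).

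## II. Problem Formulation

### A. Agent Model

There are $M$ agents with positions $\mathbf p_i=(x_i,y_i)\in\mathbb R^2$ and kinematics
$$\dot{\mathbf p}_i=\mathbf v_{\mathrm c,i},\qquad \|\mathbf v_{\mathrm c,i}\|\le v_{\mathrm m}.$$
The safety area of an agent is the closed disc of radius $r$ about its position. Two agents are free of conflict if they are more than $2r$ apart. We write $\mathbf p=(\mathbf p_1,\dots,\mathbf p_M)$, and $\mathbf e_x,\mathbf e_y$ are the coordinate unit vectors. The *spread* of finitely many numbers is the largest minus the smallest.

### B. Environment and Virtual Tube Model

Fix $H,L>0$. The *entrance corridor* and the *finishing region* are
$$\mathcal C=\{x<0,\ |y|<H\},\qquad \mathcal F=\{x\ge L\}.$$
The obstacle set $\mathcal O$ is the union of the two quadrants $\{x\le0,\ \pm y\ge H\}$ and finitely many compact convex polygons in $\{0\le x<L\}$. The polygons may overlap, and they may be segments or points. A connected quadrangle virtual tube downstream of the corridor is modeled by entering its legs as obstacles.

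Two integers describe the geometry.

- **Corridor capacity.** $W$ is the largest integer with $Wr<H$.
- **Tube capacity.** $w$ is the largest integer for which some path from $\mathcal C$ to $\mathcal F$ keeps a distance greater than $wr$ from $\mathcal O$. The region swept by a disc of radius $wr$ along such a path is a *widest virtual tube*. It may overlap itself.

Clearly $w\le W$.

### C. Control Modes

A *passage* is a continuous motion $\mathbf p(t)$, $t\in[0,1]$, such that

1. every agent keeps a distance greater than $r$ from $\mathcal O$ and ends in $\mathcal F$;
2. any two agents outside $\mathcal F$ are more than $2r$ apart;
3. two agents occupy the same point only if both remain in $\mathcal F$ from then on.

This definition allows agents to be removed at the finishing line, as in [1]. It also allows them to continue and keep avoiding each other. The lower bound covers both conventions, and the passages we construct have no conflicts at any time.

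A *mode* consists of a relatively open set $\mathcal U$ of initial states, called its domain, and a continuous map $\mathcal U\times[0,1]\to(\mathbb R^2)^M$ that assigns to each state a passage starting there.

**Remark 1.** Consider a locally Lipschitz closed loop in which agents cross the line $x=L$ only with positive forward speed. It may be centralized, time-varying or dynamic, with a fixed initial internal state, and it may use IDs. The initial states from which it takes all agents across without conflict form an open set, on which the last crossing time is continuous. Rescaling time gives a mode. Likewise, if each sequence of decisions of a switching logic produces a mode, then a lower bound on the number of modes is a lower bound on the number of decision sequences.

### D. Mode Counting Problem Formulation

**Assumption 1.** One agent can pass, that is, $w\ge1$.

**Assumption 2.** The initial state belongs to
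$$\mathcal X=\{\mathbf p:\ \mathbf p_i\in\mathcal C_0,\ \|\mathbf p_i-\mathbf p_j\|>2r\ \text{for } i\ne j\},\qquad \mathcal C_0=\{x<-r,\ |y|<H-r\}.$$

For $0<s\le r$ and $\ell>r$, let $\mathcal X(s,\ell)$ be the set of states in $\mathcal X$ whose mutual distances are at least $2r+s$ and which satisfy $x_i\ge-\ell$ for all $i$.

- **Mode counting problem.** Under *Assumptions 1, 2*, find the least number $N$ of modes whose domains cover $\mathcal X$.
- **Distributed passing problem.** Attain this number on $\mathcal X(s,\ell)$ with modes that use only local sensing.

We will show that $N$ equals
$$N^*=1+\Big\lfloor \frac{qM}{qw+1}\Big\rfloor,\qquad q=\Big\lfloor\frac{W-1}{w}\Big\rfloor. \tag{1}$$
In particular, $N^*=1$ if and only if $\min(M,W)\le w$, and $N^*=\lceil M/w\rceil$ when $W\ge M$.

## III. Limits on Control for Passing a Virtual Tube

### A. Preliminaries

#### 1) Inflation Map

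The following map turns distinct points into separated agents. It is a truncated form of the spatial rank of multivariate statistics [13], and it is used for both bounds.

Fix $\rho>0$ and an integer $k\ge1$. For distinct points $\mathbf z_1,\dots,\mathbf z_n$ of a Euclidean space, define
$$\Phi_i(\mathbf z)=\mathbf z_i+\sum_{j\ne i}\mathbf g(\mathbf z_i-\mathbf z_j),\qquad 
\mathbf g(\mathbf a)=\max\Big(\rho-\frac{\|\mathbf a\|}{2k},\,0\Big)\frac{\mathbf a}{\|\mathbf a\|}. \tag{2}$$

**Lemma 1.** Suppose that each $\mathbf z_i$ has at most $k-1$ other points at distance less than $2k\rho$. Let $\mathbf u_{ij}$ be the unit vector along $\mathbf z_i-\mathbf z_j$. Then
$$\|\Phi_i-\mathbf z_i\|\le(k-1)\rho,\qquad \mathbf u_{ij}^{\mathrm T}(\Phi_i-\Phi_j)\ge2\rho .$$

*Proof.* The first bound is immediate. The map $\mathbf h(\mathbf a)=\mathbf g(\mathbf a)+\mathbf a/(2k)$ equals $\varphi(\|\mathbf a\|)\,\mathbf a/\|\mathbf a\|$, where $\varphi(t)=\max(\rho,t/(2k))$ is positive and nondecreasing. By the Cauchy–Schwarz inequality,
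$$(\mathbf a-\mathbf b)^{\mathrm T}(\mathbf h(\mathbf a)-\mathbf h(\mathbf b))\ge(\|\mathbf a\|-\|\mathbf b\|)\big(\varphi(\|\mathbf a\|)-\varphi(\|\mathbf b\|)\big)\ge0 .$$
Put $d=\|\mathbf z_i-\mathbf z_j\|$. It follows that every third point $\mathbf z_l$ satisfies
$$\mathbf u_{ij}^{\mathrm T}\big(\mathbf g(\mathbf z_i-\mathbf z_l)-\mathbf g(\mathbf z_j-\mathbf z_l)\big)\ge-\frac d{2k}.$$
At most $2k-2$ third points contribute. Hence
$$\mathbf u_{ij}^{\mathrm T}(\Phi_i-\Phi_j)\ge d+2\Big(\rho-\frac d{2k}\Big)-(2k-2)\frac d{2k}=2\rho.\qquad\square$$

#### 2) Direction Map and Wheels

For distinct points $\mathbf z_1,\dots,\mathbf z_k$ in the plane, the *direction map* is
$$G(\mathbf z)=\Big(\frac{\mathbf z_{j+1}-\mathbf z_j}{\|\mathbf z_{j+1}-\mathbf z_j\|}\Big)_{j=1}^{k-1}\in\mathbb T^{k-1}=(S^1)^{k-1}.$$
All cohomology is singular with coefficients in $\mathbb Z_2$. Let $\omega_j$ be the degree-one class of the $j$th circle. Then $\mu=\omega_1\cdots\omega_{k-1}$ is the nonzero top class of $\mathbb T^{k-1}$.

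If the points range over an open convex set, applying a topological embedding of that set into $\mathbb R^2$ does not change the classes $G^*\omega_j$. Indeed, the space of pairs of distinct points in the set is homotopy equivalent to a small circle of pairs, and an embedding has local degree $\pm1$. We call this *coordinate invariance*.

The next lemma gives a version of the wheels of [9].

**Lemma 2.** Every open disc of radius greater than $kr$ contains the safety areas of a continuous family of conflict-free placements of $k$ agents, parametrized by $\mathbb T^{k-1}$, whose direction map is homotopic to the identity. We call this family a *wheel*.

*Proof.* Choose $\rho>r$ and $\epsilon>0$ so that $k\rho+\epsilon$ is less than the radius. Given $(\mathbf u_j)\in\mathbb T^{k-1}$, let $\mathbf z_1$ be the center and put $\mathbf z_{j+1}=\mathbf z_j+\epsilon3^{-j}\mathbf u_j$. These $k$ points are distinct and lie within $\epsilon$ of the center. By *Lemma 1*, the placement $\Phi(\mathbf z)$ fits in the disc and has mutual distances at least $2\rho$. Moreover $\mathbf u_j^{\mathrm T}(\Phi_{j+1}-\Phi_j)>0$, so normalized linear interpolation gives the homotopy. $\square$

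#### 3) Alignment Principle

Call $k\ge2$ points *aligned* if $G(\mathbf z)=(\mathbf e_y,\dots,\mathbf e_y)$. Aligned points have a common abscissa. The next lemma implies that, when an entire wheel is carried across a line, one of its placements at some time has all its agents on that line.

**Lemma 3.** Let $Z$ be a topological space, and let $D\subset Z\times[0,1]$ be an open set containing $Z\times\{0\}$. Let $\mathbf z_1,\dots,\mathbf z_k:D\to\mathbb R^2$ be continuous and pairwise distinct at every point. Denote by $\Sigma_-,\Sigma_0,\Sigma_+$ the subsets of $D$ where they are aligned with negative, zero and positive abscissa. Suppose that

(i) $\Sigma_0$ is empty;

(ii) $\Sigma_+$ misses $Z\times\{0\}$;

(iii) $\Sigma_-$ is closed in $Z\times[0,1]$ and misses $Z\times\{1\}$.

Then the pullback of $\mu$ to $Z$ by $G(\mathbf z(\cdot,0))$ is zero.

*Proof.* By (i) and (iii), the sets $\mathcal A=D\setminus\Sigma_+$ and $\mathcal B=(Z\times[0,1])\setminus\Sigma_-$ are open. They cover $Z\times[0,1]$. On $\mathcal A\cap\mathcal B$ the direction map omits a point of the torus, so it pulls $\mu$ back to zero. The Mayer–Vietoris sequence gives a class on $Z\times[0,1]$ that restricts to the pullback of $\mu$ on $\mathcal A$ and to zero on $\mathcal B$. Its restrictions to $Z\times\{0\}\subset\mathcal A$ and to $Z\times\{1\}\subset\mathcal B$ are equal. $\square$

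### B. Doors of a Cluttered Environment

**Lemma 4.** Suppose that $1\le w<W$, and put $R=(w+1)r$. There are finitely many pairwise disjoint open segments in $\{0\le x<L\}\setminus\mathcal O$, called *doors*, with the following properties. Each has its endpoints in $\mathcal O$ and length at most $2R$. Every path from $\mathcal C$ to $\mathcal F$ that avoids $\mathcal O$ meets a door.

*Proof.* Call the quadrants and the polygons *pieces*, and link two pieces if their distance is at most $2R$. Since $R<H$, the two quadrants are not linked directly.

We claim that a chain of links joins them. Otherwise $\mathcal O$ splits into two unions of pieces, each containing one quadrant, whose closed $R$-neighborhoods are disjoint. Neither neighborhood separates $(-2R,0)$ from $(L+R,0)$, because a path can go far below or far above all the polygons. By Janiszewski's theorem [14], if neither of two disjoint closed planar sets separates two points, then their union does not separate them. So there is a path from $\mathcal C$ to $\mathcal F$ with clearance greater than $R$, contrary to the definition of $w$.

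For each linked pair of disjoint pieces, fix a shortest segment $[\mathbf a,\mathbf b]$ between them. It lies in $\{0\le x<L\}$. As in the Gabriel graph [15], call $(\mathbf a,\mathbf b)$ a door if the closed disc with diameter $[\mathbf a,\mathbf b]$ meets $\mathcal O$ only at $\mathbf a$ and $\mathbf b$. If it is not a door, some third piece is strictly closer to both pieces than they are to each other. By induction over the finitely many distances, every link can be replaced by a chain in which consecutive pieces intersect or are joined by a door.

Hence a path in the union of $\mathcal O$ and the doors joins the two quadrants. Prolonged by vertical rays inside the quadrants, it separates $\mathcal C$ from $\mathcal F$.

Finally, suppose that distinct doors $(\mathbf a,\mathbf b)$ and $(\mathbf c,\mathbf d)$ share a point $\mathbf e$. They cannot also share an endpoint, since one door would then contain a point of $\mathcal O$. So $\mathbf c$ and $\mathbf d$ lie outside the closed disc with diameter $[\mathbf a,\mathbf b]$. The intersecting chords theorem gives
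$$\|\mathbf e-\mathbf c\|\,\|\mathbf e-\mathbf d\|>\|\mathbf e-\mathbf a\|\,\|\mathbf e-\mathbf b\|.$$
By symmetry the reverse inequality also holds, a contradiction. $\square$

During a passage, no door carries the centers of $w+1$ agents at once. They would be more than $2r$ apart and more than $r$ from both endpoints, which requires a length greater than $2R$.

### C. Lower Bound on the Number of Modes

*Lemmas 2–4* lead to the first main result.

**Theorem 1.** Under *Assumptions 1, 2*, no $N^*-1$ modes cover $\mathcal X$. The same holds for $\mathcal X(s,\ell)$ if $\ell\ge4HM$ and $s$ is below a positive constant depending only on $H$ and $r$.

*Proof.* See the *Appendix*. $\square$

In particular, when $N^*\ge2$, any $N^*-1$ controllers of the kind in *Remark 1* have a common initial state from which every one of them fails.

### D. Discontinuous Feedback

Position-dependent switching and the removal of arrived agents make a closed loop discontinuous. The next result allows both, in an obstacle-free polygonal tube of any shape.

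Let $\mathcal T$ be the interior of a simple polygon, with some of its sides designated as walls. A *neck* is an open segment in $\mathcal T$ with both endpoints on walls. It divides $\mathcal T$ into an upstream part $\mathcal T_-$ and a downstream part $\mathcal T_+$. The finishing set $\mathcal F_0$ is a nonempty closed set at positive distance from $\mathcal T_-$.

Mark $k\ge2$ agents. Call them *safe* if they lie in $\mathcal T$, more than $r$ from the walls and more than $2r$ from each other. Let $d(t)$ be the least distance from $\mathcal F_0$ attained by any marked agent up to time $t$.

Write the closed loop as $\dot\chi=f(t,\chi)$ on a Euclidean space. The state $\chi$ contains the marked positions. It may also contain other agents, velocities and controller states, whose initial values are fixed. Solutions are understood in the sense of Filippov [16]. Where $f$ is continuous, they are ordinary solutions.

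**Theorem 2.** Suppose that

(i) the neck has length at most $2kr$, and $\mathcal T_-$ contains an open disc of radius greater than $kr$;

(ii) $f$ is measurable, and $\|f(t,\chi)\|\le c(1+\|\chi\|)$ for a constant $c$;

(iii) (*no retreat*) there is $\eta>0$ such that, on every solution that has been safe so far, some marked agent lies in $\mathcal T_+$ whenever $0<d(t)\le\eta$.

Then there is a solution, starting from a safe placement in the disc, on which either the marked agents become unsafe before any of them reaches $\mathcal F_0$, or none of them ever reaches $\mathcal F_0$.

*Proof.* We may assume $\eta<\operatorname{dist}(\mathcal T_-,\mathcal F_0)$. Place a wheel in the disc, with parameter $\mathbf u\in\mathbb T^{k-1}$. Suppose the conclusion fails. Then every solution starting on the wheel is safe while $d>0$ and eventually has $d=0$.

Mollify $f$ in $\chi$ at scale $1/n$. The resulting equation has unique global solutions that depend continuously on $\mathbf u$. Let $d_n(\mathbf u,t)$ be the corresponding distance function. Any sequence of these solutions with $n\to\infty$ has a subsequence converging locally uniformly to a Filippov solution that starts on the wheel. This is the averaging argument of [16, §7]: (ii) gives equicontinuity, and weak limits of the derivatives stay in the closed convex sets that define the Filippov inclusion.

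Consequently there is $T$ such that the following hold for all large $n$ and all $\mathbf u$:

(a) $d_n(\mathbf u,T)<\eta/3$.

(b) If $t\le T$ and $d_n(\mathbf u,t)\ge\eta/3$, the marked agents are safe at time $t$. If also $d_n(\mathbf u,t)\le\eta$, one of them lies in $\mathcal T_+$.

Indeed, failure of (a) for every $T$ would give a limit solution with $d\ge\eta/3$ forever. Safety and membership in $\mathcal T_+$ are open conditions. So failure of (b) would give a limit solution that is unsafe while $d>0$, or that violates (iii).

Fix such an $n$. Choose a homeomorphism $h:\mathcal T\to\mathbb R^2$ taking the neck onto the $y$-axis and $\mathcal T_-$ onto $\{x<0\}$. Apply *Lemma 3* on $\mathbb T^{k-1}\times[0,T]$, with $D=\{d_n>\eta/2\}$ and $\mathbf z_i=h(\mathbf p_i)$.

The set $\Sigma_0$ is empty, because $k$ safe agents do not fit on the neck. The set $\Sigma_+$ misses $t=0$, and $\Sigma_-$ misses $t=T$ by (a). At a limit point of $\Sigma_-$ we have $d_n\ge\eta/2$, so the marked agents are safe, and none of them lies in $\mathcal T_+$. By (b), $d_n>\eta$ there. The limit point therefore belongs to $D$, and hence to $\Sigma_-\cup\Sigma_0=\Sigma_-$.

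*Lemma 3* and coordinate invariance show that the direction map of the wheel pulls $\mu$ back to zero. This contradicts *Lemma 2*. $\square$

**Remark 2.** The simplest instance can be checked directly for the controller of [1]. Take a symmetric trapezoid that narrows gently to room for one agent. Start two identical agents as mirror images about its axis. They remain mirror images, so neither can reach the exit safely. Thus [1, Theorem 2] needs an additional hypothesis. *Theorem 2* shows that the difficulty is not caused by symmetry or by single-file motion. It also occurs with asymmetric controllers, and when a tube narrows from 101 agents abreast to 100.

## IV. Distributed Control for Passing a Virtual Tube with the Fewest Modes

### A. Domains of the Modes

Fix $s$ and $\ell$. Put $\theta=r/(8H)<1/8$ and $\epsilon_\nu=s\theta^\nu$ for $\nu=1,2,\dots$. Mode $\nu$ measures progress across slightly tilted cross sections, using the coordinates
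$$\xi_i=x_i-\epsilon_\nu\frac{y_i+H}{2H}. \tag{3}$$
Its domain is
$$\mathcal U_\nu=\{\mathbf p\in\mathcal X(s,\ell):\ \text{any } w+1 \text{ of the } \xi_i \text{ have spread greater than }\epsilon_{\nu+1}\}.$$

Since $H\le(W+1)r$, among any $W+1$ agents in $\mathcal C_0$ there are two whose ordinates differ by less than $2r$. Hence, on $\mathcal X(s,\ell)$,
$$\text{any } W+1 \text{ of the } x_i \text{ have spread greater than } s. \tag{4}$$

**Proposition 1.** The sets $\mathcal U_1,\dots,\mathcal U_{N^*}$ cover $\mathcal X(s,\ell)$.

*Proof.* Suppose a state lies in none of them. For each $\nu$, choose a set $S_\nu$ of $w+1$ agents whose coordinates (3) have spread at most $\epsilon_{\nu+1}$. Distinct $i,j\in S_\nu$ satisfy $|x_i-x_j|<\epsilon_\nu+\epsilon_{\nu+1}<r$, and therefore $|y_i-y_j|>r$. Using (3) again,
$$3\epsilon_{\nu+1}=\epsilon_\nu\frac r{2H}-\epsilon_{\nu+1}<|x_i-x_j|<\epsilon_\nu+\epsilon_{\nu+1}. \tag{5}$$

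Start with each agent in a group of its own. For $\nu=N^*,\dots,1$ in turn, merge all groups that meet $S_\nu$. We claim that, before step $\nu$, the abscissae in each group have spread at most $2\epsilon_{\nu+1}$. This holds initially. If it holds before step $\nu$, then (5) shows that the members of $S_\nu$ lie in $w+1$ different groups, and that the merged group has spread at most $\epsilon_\nu+5\epsilon_{\nu+1}\le2\epsilon_\nu$. The claim follows.

Each step thus reduces the number of groups by exactly $w$, so $M-N^*w$ groups remain. Each has spread at most $2\epsilon_1<s$, and so has at most $W$ members by (4). A group formed by $n$ steps has $nw+1$ members, so $n\le q$. Therefore $N^*\le q(M-N^*w)$, which contradicts (1). $\square$

### B. Distributed Swarm Controller

Take a path with clearance greater than $wr$ from $\mathcal C$ to $\mathcal F$. Prolong it at both ends and make it smooth and simple, so that it coincides with the $x$-axis outside a bounded set and keeps clearance greater than $wr$. A thin tubular neighborhood of this curve gives constants $\rho>r$, $0<\delta<H$ and $a>(w+1)\rho$, and a smooth embedding
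$$E:\mathbb R\times[-\delta,\delta]\to\mathbb R^2 .$$
The embedding is the identity for $|x|\ge a$, and its image has distance greater than $w\rho$ from $\mathcal O$. Define
$$B=\sup\|E(\mathbf z)-\mathbf z\|,\quad \kappa=\frac\delta H,\quad \Lambda=\frac{4w\rho+2B}{\kappa},\quad \lambda=1+\frac{5W\Lambda}{s},\quad A=W\Lambda+\frac a\kappa .$$
None of these constants depends on $M$ or $\nu$.

Let $\psi$ be the odd function that rises linearly from $0$ to $\Lambda$ on $[0,\epsilon_{\nu+1}]$, falls linearly to $0$ on $[\epsilon_{\nu+1},s/4]$, and vanishes beyond $s/4$. Put
$$\sigma(\xi)=\lambda\xi-A+\sum_{j=1}^M\psi(\xi-\xi_j),\qquad 
\boldsymbol\zeta_i=(\sigma(\xi_i),y_i),\qquad 
\mathbf z_i(\tau)=E(\kappa\boldsymbol\zeta_i+\tau\mathbf e_x).$$
Let $\Phi$ be the map (2) with $k=w$. Mode $\nu$ has four stages. The agents begin and end each stage together, and in the first three stages each agent moves with constant velocity.

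1. **Tilting.** Move from $\mathbf p_i$ to $(\xi_i,y_i)$.
2. **Stretching.** Move to $\boldsymbol\zeta_i$.
3. **Narrowing.** Move to $\Phi_i(\mathbf z(0))$.
4. **Tube following.** Follow $\Phi_i(\mathbf z(\tau))$ as $\tau$ increases from $0$ to
$$\tau_*=\kappa\big(\lambda(\ell+r)+A+W\Lambda\big)+a+L+w\rho .$$

The velocity command is the time derivative of this motion.

### C. Safety and Passing Analysis

**Theorem 3.** Under *Assumptions 1, 2*, the following hold.

(i) For each $\nu$, the four stages define a mode on $\mathcal U_\nu$ in which all agents stay more than $2r$ apart throughout. The first $N^*$ of these modes cover $\mathcal X(s,\ell)$.

(ii) Suppose that each agent knows its own position, the map with the chosen tube, the parameters $s,\ell,\nu$, and a common clock. Then the mode can be executed without IDs, communication or knowledge of $M$. Each agent senses its neighbors twice, within radius $\max(\Lambda,3H)$.

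(iii) Under the speed limit, the passage can be completed in time $c(L+\ell)/v_{\mathrm m}$, where $c$ depends only on the environment, the chosen tube, $r$ and $s$.

(iv) The whole set $\mathcal X$ is covered by $N^*$ modes. Together with *Theorem 1*, this gives $N=N^*$.

*Proof.* (i) The set $\mathcal C_0$ is convex, and its points have clearance greater than $r$. Tilting moves each agent to the left and changes each relative position by less than $s$. So this stage is safe.

By (3) and (4), any $W+1$ of the $\xi_j$ have spread greater than $s/2$. Thus at most $W$ terms of the sum in $\sigma$ are active at any point. Since $\epsilon_{\nu+1}<s/64$, the slope of $\psi$ is at least $-5\Lambda/s$. Hence $\sigma'\ge1$ almost everywhere, and $\sigma'\ge\Lambda/\epsilon_{\nu+1}$ almost everywhere on each interval $[\xi_j,\xi_j+\epsilon_{\nu+1}]$. Also $\sigma(\xi_i)<-a/\kappa$.

Stretching therefore stays in $\mathcal C_0$ and decreases no mutual distance. Moreover, the definition of $\mathcal U_\nu$ gives
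$$\text{any } w+1 \text{ of the } \sigma(\xi_i) \text{ have spread greater than }\Lambda. \tag{6}$$

The points $\mathbf z_i(\tau)$ are well defined because $\kappa|y_i|<\delta$, and they are distinct because $E$ is injective. Suppose one of them had $w$ others at distance less than $2w\rho$. The corresponding $w+1$ numbers $\kappa\sigma(\xi_i)$ would then have spread less than $4w\rho+2B=\kappa\Lambda$, contrary to (6).

So *Lemma 1* applies for every $\tau$. During tube following, the agents are at least $2\rho>2r$ apart, and their clearance exceeds $w\rho-(w-1)\rho>r$. Since $\sigma(\xi_i)\ge-\lambda(\ell+r)-A-W\Lambda$, they all lie in $\mathcal F$ at $\tau=\tau_*$.

It remains to check narrowing. We have $\mathbf z_i(0)=\kappa\boldsymbol\zeta_i$, and this point has $x<-a$ and $|y|<H-w\rho$. So $\Phi_i(\mathbf z(0))\in\mathcal C_0$, and the whole stage lies in $\mathcal C_0$. The unit vector $\mathbf u_{ij}$ along $\mathbf z_i(0)-\mathbf z_j(0)$ is also the unit vector along $\boldsymbol\zeta_i-\boldsymbol\zeta_j$. The relative position of agents $i$ and $j$ has component greater than $2r$ along $\mathbf u_{ij}$ at both ends of the stage, and hence throughout it.

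All formulas are continuous in the initial state. The covering statement is *Proposition 1*.

(ii) Tilting uses only the agent's own position. Stretching uses the agents with $|\xi_j-\xi_i|<s/4$, which are within distance $3H$ when that stage begins. Agent $j$ contributes to $\Phi_i(\mathbf z(\tau))$ for some $\tau$ only if $\kappa\|\boldsymbol\zeta_j-\boldsymbol\zeta_i\|<2w\rho+2B$. So one observation within radius $\Lambda$ at the start of narrowing determines the rest of the motion. All sums are symmetric in the neighbors.

(iii) Each of the first three displacements, and also $\tau_*$, is at most a constant times $L+\ell$. The map $E$ is bi-Lipschitz, with bounded first and second derivatives. Hence, for a constant $c_1$,
$$\|\mathbf z_i'\|\le c_1,\qquad \|\mathbf z_i'-\mathbf z_j'\|\le c_1\|\mathbf z_i-\mathbf z_j\|.$$
The local Lipschitz constant of $\mathbf g$ at $\mathbf a$ is at most $1+\rho/\|\mathbf a\|$, and $\mathbf g$ vanishes for $\|\mathbf a\|\ge2w\rho$. At most $w-1$ terms of (2) are nonzero. So $\Phi_i(\mathbf z(\tau))$ is Lipschitz in $\tau$, uniformly in $M$ and $\nu$. Allotting each stage a sufficiently large constant multiple of $(L+\ell)/v_{\mathrm m}$ respects the speed limit.

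(iv) Replace the constants $s$ and $\ell$ by the continuous functions
$$s(\mathbf p)=\min\Big(r,\ \min_{i\ne j}\|\mathbf p_i-\mathbf p_j\|-2r\Big),\qquad \ell(\mathbf p)=-\min_i x_i$$
of the initial state. The domains are then open in $\mathcal X$, and the motions remain continuous. The proofs of *Proposition 1* and of (i) apply to each state separately. $\square$

**Remark 3.** On $\mathcal X(s,\ell)$, the only coordination needed is agreement on an index $\nu\le N^*$ whose domain contains the state. For small $s$ and $\ell\ge4HM$, *Theorem 1* shows that a choice among fewer alternatives cannot suffice, even if each alternative is centralized. An agent starting at $x=-\ell$ needs time at least $(L+\ell)/v_{\mathrm m}$, so the worst-case passing time is optimal up to a factor independent of $M$.

The construction has costs. That factor may be large, the agents first move backward along the corridor, and mode $\nu$ must resolve position differences of order $s\theta^{\nu+1}$.

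### D. Passing through a Window or a Doorframe

Now let the agents be balls of radius $r$ in $\mathbb R^3$. The obstacle is the plane $x=0$ with an open window removed. The initial states are all conflict-free placements in $\{x<-r\}$. Passages and modes are defined as before.

**Theorem 4.** Let $w\ge1$ be an integer. Suppose that the window contains a closed disc of radius $wr$ and lies in a strip of width $2(w+1)r$. Then the least number of modes is $\lceil M/w\rceil$. This covers every round or rectangular window whose diameter or shorter side lies in $(2wr,\,2(w+1)r]$.

*Proof.* Let the $x$-axis pass through the center of the disc, and let the $y$-direction run across the strip.

For the lower bound, replace $S^1$ by $S^2$. *Lemmas 2, 3* hold with the same proofs, each $\omega_j$ now having degree two. Apply *Lemma 3* to the positions of any $w+1$ agents in a mode, with $D$ the set where they are distinct. The set $\Sigma_0$ is empty, because these agents do not fit across the strip. The set $\Sigma_-$ is closed, because coincidences occur only in $\mathcal F$. The conditions at $t=0$ and $t=1$ are clear. So the direction class of these agents vanishes on the domain of the mode.

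Put $m=\lfloor(M-1)/w\rfloor$. Step 2 of the *Appendix*, applied to a single wheel of $mw+1$ agents, shows that $m$ modes do not suffice.

For the upper bound, let $E$ be the identity on a thin cylinder of radius $\delta$ about the $x$-axis, and let $\mathcal C_0=\{x<-r\}$. Let $H$ be $2\delta$ plus the largest initial distance of an agent from that axis. Replace $(y_i+H)/(2H)$ in (3) by $i/M$, replace $\theta$ by $1/(8M)$, and replace $W$ by $M$. Both transverse coordinates are carried along in place of $y_i$.

The outer bounds on $|x_i-x_j|$ in (5) still hold. If a state lay outside the first $n$ domains, the merging argument would leave $M-nw\ge1$ groups. This is impossible for $n=\lceil M/w\rceil$. At most $M$ terms of $\sigma$ are active, so the safety and continuity arguments of *Theorem 3* (i) and (iv) apply. These modes use IDs, and they are not claimed to be distributed. $\square$

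## V. Examples

Let $H=10.5r$, so that $W=10$, and let $M=60$. The table gives the exact values from (1) for several obstacles placed on the line $x=0$.

| Obstacle | $w$ | $q$ | $N$ |
|---|---|---|---|
| None | 10 | 0 | 1 |
| Wall with an opening of width $19r$ | 9 | 1 | 7 |
| One point at the origin | 5 | 1 | 11 |
| Wall with an opening of width $7r$ | 3 | 3 | 19 |
| Wall with one or more openings, each of width $3r$ | 1 | 9 | 55 |

In the third row, ten agents can still pass abreast, five on each side of the point. Nevertheless the number of modes rises from 1 to 11. The last row shows that adding openings of the same width changes nothing. Similarly, by *Theorem 4*, a doorframe of width $5r$ and height at least $5r$ requires 30 modes for 60 agents, however tall it is.

## VI. Conclusion

The least number of continuous modes that take a swarm from a straight corridor across a polygonal obstacle field is given by (1). It depends on the field only through the widest obstacle-free virtual tube. In this measure, nothing is lost by confining the swarm to one tube, provided that the planner chooses a widest one. Once that tube holds fewer agents abreast than the corridor, the number grows linearly with $M$. With an initial separation margin and the shared data of *Theorem 3*, distributed modes attain it.

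The lower bounds concern guarantees over all initial states, and they do not estimate the probability of failure from a random state. It remains open whether the same number can be attained by memoryless local feedback without a common clock, and what the number is for general obstacle fields in three dimensions.

## Appendix: Proof of Theorem 1

Put $m=N^*-1$. If $m=0$ there is nothing to prove. Otherwise $q\ge1$, so $w<W$, and we fix the doors of *Lemma 4*.

**Step 1: On the domain of any mode, the class $G^*\mu$ of any ordered list of $w+1$ agents is zero.**

Number these agents $1,\dots,w+1$. It suffices to treat one path component $Z$ of the domain.

Agents may use different doors, turn back, or circle obstacles, so we pass to a covering space. Let $\Omega$ be the component of $\mathbb R^2\setminus\mathcal O$ that contains $\mathcal C$ and $\mathcal F$. Its universal cover $\tilde\Omega$ is homeomorphic to a plane. Fix a lift $\tilde{\mathcal C}$ of $\mathcal C$, and lift the motion of each agent so that it starts in $\tilde{\mathcal C}$. The lifted motions are continuous on $Z\times[0,1]$. Agent $i$ ends in a lift $\mathcal F_i$ of $\mathcal F$, and this lift is the same for all states in $Z$.

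The lifted doors form a locally finite family of disjoint, properly embedded lines in $\tilde\Omega$. By the Jordan–Schoenflies theorem, any one such line is carried onto the $y$-axis by some homeomorphism $\tilde\Omega\to\mathbb R^2$.

Some lifted door separates $\tilde{\mathcal C}$ from $\mathcal F_1$. To see this, take a polygonal path between these sets, transverse to the lifted doors, with the fewest crossings. It has at least one crossing by *Lemma 4*. It crosses no lifted door twice, since the portion between two such crossings could be replaced by an arc running alongside that door. A door that is crossed exactly once separates the endpoints of the path.

Choose a homeomorphism $h:\tilde\Omega\to\mathbb R^2$ that takes this door onto the $y$-axis, $\tilde{\mathcal C}$ into $\{x<0\}$, and $\mathcal F_1$ into $\{x>0\}$. Let $\mathbf z_i$ be the image under $h$ of the lifted position of agent $i$. By coordinate invariance, it suffices to prove that the class vanishes for $\mathbf z(\cdot,0)$.

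Each set $h(\mathcal F_i)$ lies on one side of the $y$-axis. By condition 3 in the definition of a passage,
$$\text{if } \mathbf z_i=\mathbf z_j \text{ with } i\ne j,\text{ then this point lies in } h(\mathcal F_i)\cap h(\mathcal F_j). \tag{7}$$
There are two cases.

- *Some $h(\mathcal F_i)$ lies in $\{x<0\}$.* Choose $j$ with $h(\mathcal F_j)\subset\{x>0\}$ and $h(\mathcal F_{j+1})\subset\{x<0\}$. By (7), the direction from $\mathbf z_j$ to $\mathbf z_{j+1}$ is defined on all of $Z\times[0,1]$. At $t=1$ it lies in an open semicircle, so it is null-homotopic at $t=0$. Thus $\omega_j$ pulls back to zero, and so does $\mu$.

- *Every $h(\mathcal F_i)$ lies in $\{x>0\}$.* Let $D$ be the open set where the $\mathbf z_i$ are pairwise distinct. By (7), it contains every point at which all their abscissae are nonpositive. The set $\Sigma_0$ is empty, because no door carries $w+1$ agents. Hence every limit point of $\Sigma_-$ lies in $D$ and belongs to $\Sigma_-$. Finally, all abscissae are negative at $t=0$ and positive at $t=1$. *Lemma 3* gives the claim.

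**Step 2: A product of $m$ such classes is nonzero on a family of initial states.**

Put $b=\lceil m/q\rceil$. The inequality $m(qw+1)\le qM$ gives $mw+b\le M$. Write $m=m_1+\dots+m_b$ with $1\le m_n\le q$.

For each $n$, place a wheel of $m_nw+1\le W$ agents in the open disc of radius $H$ centered at $(-3Hn,0)$. This is possible by *Lemma 2*. Place the remaining agents at the subsequent points $(-3Hn,0)$, $n>b$. Turning the wheels independently gives a continuous map
$$K:\mathbb T^{mw}\to\mathcal X .$$
The same $\rho>r$ can be used for all wheels, and it depends only on $H$ and $r$. So the image of $K$ lies in $\mathcal X(s,\ell)$ whenever $s\le\min(r,2\rho-2r)$ and $\ell\ge4HM$.

Split the agents of the $n$th wheel into the $m_n$ overlapping lists
$$(1,\dots,w+1),\quad(w+1,\dots,2w+1),\quad\dots$$
There are $m$ lists in total. Let $\alpha_1,\dots,\alpha_m\in H^w(\mathbb T^{mw})$ be the pullbacks by $K$ of their classes $G^*\mu$. By *Lemma 2*, each $\alpha_\nu$ is the product of $w$ circle classes, and every circle of $\mathbb T^{mw}$ occurs exactly once. Hence
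$$\alpha_1\cdots\alpha_m\ne0. \tag{8}$$

Suppose that $m$ modes, with domains $\mathcal V_1,\dots,\mathcal V_m$, cover the image of $K$. The open sets $Z_\nu=K^{-1}(\mathcal V_\nu)$ then cover the torus. By Step 1, $\alpha_\nu$ vanishes on $Z_\nu$, so it comes from $H^w(\mathbb T^{mw},Z_\nu)$. The product therefore comes from
$$H^{mw}(\mathbb T^{mw},\,Z_1\cup\dots\cup Z_m)=0,$$
which contradicts (8). $\square$
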